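\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Optimal information criteria for a continuum of models in loss-based learning problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Choosing the radius of a Lasso or Ridge constraint is a selection problem over a continuum of nested models. Zhang and Nguyen (2024) proved that information criteria of PanIC type recover the smallest risk-optimal index, in probability, if the loss is Lipschitz and the penalty increments dominate $n^{-1/2}$. We show that recentring the empirical risk removes this lower bound on the penalty, gives almost sure convergence, and eventually excludes overfitting. If the risk grows with order $\gamma>1$ away from its minimizers in $\RR^d$, $d\ge2$, the recentred criterion attains the minimax rate $(d\log n/n)^{1/(2\gamma-2)}$ without knowledge of $\gamma$. The best worst-case rate of PanIC, over all non-decreasing penalties including data-dependent ones, is exactly $n^{-1/(2\gamma)}$. We also obtain the minimax rate for infinite-dimensional parameter spaces of polynomial entropy. For PanIC with a linear penalty, we characterize the problems in which the $n^{-1/2}$ condition is necessary, and we find the threshold constant for strong consistency. No convexity or uniqueness of minimizers is assumed.

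\medskip
\noindent\textbf{Keywords}: Information criteria; model selection; regularization; strong consistency; minimax rates; non-unique minimizers

\section{Introduction}
When several candidate models attain the same risk, one usually wants the simplest of them. Information criteria (IC), which originate with Akaike (1974) and Schwarz (1978), look for it by adding a complexity penalty to the minimized empirical risk. Consistency for general losses was studied by Sin and White (1996), by Nguyen (2024), who introduced the name PanIC, and by Westerhout et al.\ (2024). Small penalties for likelihood-based order selection are treated by Hannan and Quinn (1979) and Gassiat and van Handel (2013), and recently, for non-identifiable models, by Nguyen and Hirose (2026) and Mendes (2026). In these works the candidates form a discrete set.

Zhang and Nguyen (2024, Thm.~1) consider nested compact subsets of $\RR^d$ indexed by $k\in[a,b]$. They prove that the PanIC estimator converges in probability to the smallest risk-optimal index $k^*$ if the penalty vanishes and its increments dominate $n^{-1/2}$. To our knowledge, this remains the most general consistency theorem for IC in that setting. It does not say whether so large a penalty is needed. It also gives no rate, and with a continuous index the error can decay very slowly. In Section~\ref{sec:example} we give a convex Ridge problem in which the penalty shape used by those authors has error of order $1/\log n$.

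Our contributions are the following.
\begin{enumerate}
\item We introduce a recentred criterion. Under the assumptions of Zhang and Nguyen on the loss and the models, it is strongly consistent for every penalty that vanishes almost surely, including the zero penalty. It also satisfies a finite sample error bound (Theorem~\ref{thm:main}).
\item For PanIC with a linear penalty, we identify a constant $\kappa^*$ that decides whether the $n^{-1/2}$ condition is necessary. The same constant is the iterated logarithm threshold for strong consistency (Theorem~\ref{thm:threshold}). With a data-driven penalty, the Lipschitz condition can be dropped and any moment above the first suffices (Proposition~\ref{prop:moment}).
\item We determine the optimal rate over all PanIC estimators (Theorem~\ref{thm:panicrate}) and over all estimators (Theorem~\ref{thm:minimax}). The recentred criterion attains the latter. Under quadratic growth in fixed dimension, the two rates are $n^{-1/4}$ and $\sqrt{\log n/n}$.
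\end{enumerate}

Several of the ideas we use are known. Our criterion compares empirical risks in pairs, with a tolerance that depends on the pair. This principle underlies the model confidence sets of Hansen et al.\ (2011) and, closest to our construction, the confidence sets of Miyazaki (2026) for Fr\'echet mean sets. See also the level set estimators of Chernozhukov et al.\ (2007) and the curvature-adaptive sets of Takatsu and Kuchibhotla (2025). The form of the criterion recalls Goldenshluger and Lepski (2011) and the variational principle of Ekeland (1974). Minimizing complexity over nearly stationary points is the idea of the Dantzig selector (Cand\`es and Tao, 2007). Balancing growth against a modulus of continuity is standard in M-estimation (van der Vaart and Wellner, 1996, Ch.~3.2). Penalization under a growth condition is analysed in deterministic bilevel optimization by Chen et al.\ (2024), and Banholzer et al.\ (2022) apply the Banach space law of the iterated logarithm to sample average approximation. What we add is the sharp theory for selecting $k^*$: the threshold $\kappa^*$, the barrier that applies to every penalty, and the adaptive minimax rates.

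Section~\ref{sec:method} sets out the framework and the results. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Method}\label{sec:method}
We recall PanIC in Section~\ref{sec:panic} and define the recentred criterion in Section~\ref{sec:recentre}. Consistency is treated in Section~\ref{sec:consistency}, optimal rates in Section~\ref{sec:rates}, and regression in Section~\ref{sec:regression}.

\subsection{PanIC}\label{sec:panic}
Let $X,X_1,X_2,\dots$ be i.i.d., and let $(\TT,\rho)$ be a compact metric space of diameter at most $D>0$. The models are non-empty compact sets $(\TT_k)_{k\in[a,b]}$, increasing in $k$, with $\TT_b=\TT$ and $\TT_k=\bigcap_{l>k}\TT_l$ for $k<b$. The last property holds whenever $k\mapsto\TT_k$ is a continuous correspondence. The complexity of a parameter is
\[
g(\beta)=\min\{k:\beta\in\TT_k\}.
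\]
Since $\TT_k=\{g\le k\}$, the function $g$ is lower semicontinuous. We use the following conditions on the loss $\ell$ and on $\TT$.
\begin{enumerate}
\item[A1:] $\ell(x;\beta)$ is measurable in $x$ and continuous in $\beta$.
\item[A2:] $\EE\,\ell(X;\tau)^2<\infty$ for some $\tau\in\TT$.
\item[A3:] $|\ell(x;\beta)-\ell(x;\tau)|\le\GG(x)\rho(\beta,\tau)$ for almost every $x$ and all $\beta,\tau$, where $0<\sigma^2=\EE\,\GG(X)^2<\infty$.
\item[A4:] There is a non-increasing $H:(0,D]\to[0,\infty)$ with $\int_0^D\sqrt{H}<\infty$ such that any subset of $\TT$ whose points are more than $\varepsilon$ apart has at most $e^{H(\varepsilon)}$ elements.
\end{enumerate}
For $\TT\subset\RR^d$ with the Euclidean metric, A1--A3 are the conditions of Zhang and Nguyen (2024), and A4 holds automatically with $H(\varepsilon)=d\log(3D/\varepsilon)$.

Write $R_n(\beta)=n^{-1}\sum_{i=1}^n\ell(X_i;\beta)$, $r(\beta)=\EE\,\ell(X;\beta)$ and $Z_n=R_n-r$. Define
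\[
r^*=\min_{\TT}r,\qquad \Sm=\{r=r^*\},\qquad k^*=\min_{\Sm}g,\qquad \Sm_*=\Sm\cap\TT_{k^*}.
\]
Thus $k^*$ is the smallest index whose model attains the minimal risk.

Throughout, a \emph{penalty} is a possibly random function $k\mapsto P_{k,n}$ that is continuous and non-decreasing. The PanIC estimator is
\begin{equation}\label{eq:panic}
\hat K_n=\min\argmin_{k\in[a,b]}\Big\{\min_{\beta\in\TT_k}R_n(\beta)+P_{k,n}\Big\}.
\end{equation}
Only differences of the penalty matter, so we write the usual conditions as follows.
\begin{enumerate}
\item[B1:] $P_{b,n}-P_{a,n}\to0$ in probability.
\item[B2:] $\sqrt n\,(P_{l,n}-P_{k,n})\to\infty$ in probability whenever $k<l$.
\end{enumerate}
The next lemma lets us argue with parameters in place of indices.

\begin{lemma}\label{lem:select}
(i) Let $F$ be continuous on $\TT$. Then $K=\min\argmin_k\{\min_{\TT_k}F+P_{k,n}\}$ exists. Every minimizer $\beta$ of $F$ on $\TT_K$ satisfies $g(\beta)=K$ and
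\[
F(\beta)+P_{K,n}\le F(\tau)+P_{g(\tau),n}\qquad(\tau\in\TT).
\]
(ii) Let $r$ be continuous. If $r(\beta_n)\to r^*$, then $\dist(\beta_n,\Sm)\to0$ and $(k^*-g(\beta_n))_+\to0$. If also $g(\beta_n)\to k^*$, then $\dist(\beta_n,\Sm_*)\to0$. The same implications hold for convergence in probability.
\end{lemma}

\subsection{The Recentred Criterion}\label{sec:recentre}
Criterion (\ref{eq:panic}) compares empirical risks at parameters that may be far apart. Such comparisons carry noise of order $n^{-1/2}$, even when the two complexities are nearly equal. Comparisons between nearby parameters are more accurate. To quantify this, put $\hat\sigma_n^2=n^{-1}\sum_{i=1}^n\GG(X_i)^2$ and
\[
\varphi_s(t)=\int_0^t\sqrt{H(u)+\log(2sD/u)}\,du\qquad(s\ge1,\ 0\le t\le D).
\]

\begin{lemma}\label{lem:modulus}
Assume A1--A4. For all $n\ge1$ and $s\ge1$, with probability at least $1-s^{-2}$,
\[
|Z_n(\beta)-Z_n(\tau)|\le\frac{102\max\{\hat\sigma_n,\sigma/2\}}{\sqrt n}\,\varphi_s(\rho(\beta,\tau))\qquad\text{for all }\beta,\tau\in\TT.
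\]
\end{lemma}

We therefore take the tolerance $\omega_n(t)=102\,\hat\sigma_n\varphi_n(t)/\sqrt n$ and define the recentred empirical risk
\[
Q_n(\beta)=R_n(\beta)-\min_{\tau\in\TT}\big\{R_n(\tau)+\omega_n(\rho(\beta,\tau))\big\}.
\]
This function is continuous and non-negative. The recentred estimator is
\begin{equation}\label{eq:recentred}
\tilde K_n=\min\argmin_{k\in[a,b]}\Big\{\min_{\beta\in\TT_k}Q_n(\beta)+P_{k,n}\Big\}.
\end{equation}
Replacing $\omega_n$ by zero gives $Q_n=R_n-\min_\TT R_n$, and (\ref{eq:recentred}) reduces to (\ref{eq:panic}). The inputs $\GG$, $D$ and $H$ are obtained from the loss and the parameter space.

\subsection{Consistency}\label{sec:consistency}
Two more conditions are needed for rates, though not for consistency.
\begin{enumerate}
\item[D1:] $r(\beta)-r^*\ge\mu\dist(\beta,\Sm)^\gamma$ on $\TT$, for some $\mu>0$ and $\gamma>1$.
\item[D2:] $g$ is $L$-Lipschitz on $\TT$.
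\end{enumerate}
Condition D2 holds for Lasso, Ridge and Elastic-net constraints. Neither condition restricts the shape of $\Sm$, and none of $\mu,\gamma,L$ enters (\ref{eq:recentred}).

\begin{theorem}\label{thm:main}
Assume A1--A4. There are events $E_n$, with
\[
\PP(E_n)\ge1-n^{-2}-\PP(\hat\sigma_n<\sigma/2),
\]
which almost surely occur for all large $n$, such that the following hold for every penalty.
\begin{enumerate}
\item[(a)] On $E_n$, we have $\tilde K_n\le k^*$.
\item[(b)] Under B1, $\tilde K_n\to k^*$ in probability. If $P_{b,n}-P_{a,n}\to0$ almost surely, then $\tilde K_n\to k^*$ almost surely.
\item[(c)] Assume D1 and D2, and let $k\mapsto P_{k,n}$ be $\lambda_n$-Lipschitz. On $E_n$, we have $0\le k^*-\tilde K_n\le Lt_n$, where
\[
t_n=\max\{t\in[0,D]:\mu t^\gamma\le2\omega_n(t)+L\lambda_nt\}.
\]
If $H(\varepsilon)=d\log(3D/\varepsilon)$, then
\begin{equation}\label{eq:explicit}
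t_n^{\gamma-1}\le\max\left\{\frac{D^{\gamma-1}}{n},\ \frac{204\,\hat\sigma_n}{\mu}\sqrt{\frac{2\gamma d\log(9n)}{(\gamma-1)n}}+\frac{L\lambda_n}{\mu}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textit{Remark}: Condition B2 is absent. In particular, penalties of AIC order $1/n$ and of BIC order $(\log n)/n$ are strongly consistent in (\ref{eq:recentred}).

\medskip
We next ask when PanIC itself needs B2. Regard $\bar\ell_\beta=\ell(\cdot;\beta)-r(\beta)$ as an element of $L^2(\PP_X)$. For $\beta\in\Sm$, let $\Delta(\beta)$ be its distance from the closed convex hull of $\{\bar\ell_\tau:\tau\in\Sm_*\}$. With $\sup\emptyset=0$, set
\[
\kappa^*=\sup_{\beta\in\Sm\setminus\Sm_*}\frac{\Delta(\beta)}{g(\beta)-k^*}\in[0,\infty],\qquad a_n=\sqrt{\frac{2\log\log n}{n}}.
\]

\begin{theorem}\label{thm:threshold}
Assume A1--A4.
\begin{enumerate}
\item[(a)] Under B1 and B2, $\hat K_n\to k^*$ in probability. If $\kappa^*=0$, then B2 can be weakened to the requirement that $\sqrt n(P_{l,n}-P_{k^*,n})$ be bounded away from zero in probability for each $l>k^*$.
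\end{enumerate}
Now let $P_{k,n}=\lambda_nk$, where $\lambda_n\ge0$ is deterministic and $\lambda_n\to0$.
\begin{enumerate}
\item[(b)] If $\kappa^*>0$, then $\hat K_n\to k^*$ in probability if and only if $\sqrt n\lambda_n\to\infty$.
\item[(c)] If $\liminf\lambda_n/a_n>\kappa^*$, or if $\lambda_n/a_n\to\infty$, then $\hat K_n\to k^*$ almost surely. If $\limsup\lambda_n/a_n<\kappa^*$, then $\limsup\hat K_n>k^*$ almost surely.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark}:
\begin{itemize}
\item[i)] The first sentence of (a) contains Theorem~1 of Zhang and Nguyen (2024). By (a) and (b), condition B2 is necessary among linear penalties exactly when $\kappa^*>0$.
\item[ii)] The condition $\kappa^*=0$ is a convex hull version of the zero variance case of Vuong (1989). It plays a role similar to that of the common pseudo-true set in Nguyen and Hirose (2026).
\end{itemize}

If consistency is the only aim, a data-driven penalty dispenses with A2--A4. Let $w(x,h)=\max_{\rho(\beta,\tau)\le h}|\ell(x;\beta)-\ell(x;\tau)|$. By compactness, there are $h_n\to0$ such that $\TT$ has an $h_n$-net of at most $n$ points.

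\begin{proposition}\label{prop:moment}
Assume A1 and $\EE\max_\beta|\ell(X;\beta)|^p<\infty$ for some unknown $p>1$. Take $P_{k,n}=\lambda_nk$, where
\[
\lambda_n=\Big\{\frac1n\sum_{i=1}^nw(X_i,h_n)+\frac1{\log n}\Big\}^{1/2}.
\]
Then $\hat K_n\to k^*$ almost surely. For $p=1$, there is a loss and a family of models for which no estimator of $k^*$ is consistent in probability under all laws satisfying these assumptions.
\end{proposition}

The negative statement adapts an observation of Dembo and Peres (1994) on testing an integrable mean.

\subsection{Optimal Rates}\label{sec:rates}
Fix $\gamma>1$. Let $\mathcal C$ be the class of problems that satisfy A1--A4, D1 and D2 with the normalizations
\[
D=3,\qquad L=1,\qquad\mu=9^{-\gamma},\qquad\GG\ge1,\qquad\sigma\le2.
\]
We consider two choices of $H$, a Euclidean one and a nonparametric one, each with its own rate $e_n$:
\begin{align*}
\text{(E)}\quad&H(\varepsilon)=d\log(9/\varepsilon),\ d\ge2,&e_n&=(d\log n/n)^{1/(2\gamma-2)};\\
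\text{(N)}\quad&H(\varepsilon)=2\log(9/\varepsilon)+\varepsilon^{-\alpha},\ 0<\alpha<2,&e_n&=n^{-1/(2\gamma-2+\alpha)}.
\end{align*}
An estimator $K_n$ may use the loss and the models, but not the law of $X$. We say that it \emph{attains the rate} $u_n$ if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal C}\PP(|K_n-k^*|>Mu_n)=0.
\]

\begin{theorem}\label{thm:panicrate}
In both cases, the optimal rate of PanIC is $n^{-1/(2\gamma)}$.
\begin{enumerate}
\item[(a)] With $P_{k,n}=n^{-(\gamma-1)/(2\gamma)}k$, the estimator $\hat K_n$ attains this rate.
\item[(b)] For every large $n$, there is a problem in $\mathcal C$ for which, with probability at least $1/4$, every penalty gives $|\hat K_n-k^*|\ge n^{-1/(2\gamma)}/4$.
\item[(c)] There are $c>0$ and one fixed problem in $\mathcal C$ for which, for every large $n$ and with probability at least $1/4$, every penalty gives
\[
|\hat K_n-k^*|\ge c\,n^{-1/(2\gamma)}(\log n)^{-2/\gamma}.
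\]
\end{enumerate}
\end{theorem}

Parts (b) and (c) hold simultaneously for all penalties. They therefore cover every method of calibrating a penalty, even one that uses the true law.

\begin{theorem}\label{thm:minimax}
In both cases, the minimax rate is $e_n$.
\begin{enumerate}
\item[(a)] The estimator $\tilde K_n$ attains the rate $e_n$ for any $\lambda_n$-Lipschitz penalty with deterministic $\lambda_n=O(\sqrt{\log n/n})$.
\item[(b)] There is $c>0$, depending only on $\gamma$, such that
\[
\liminf_{n\to\infty}\ \inf_{K_n}\ \sup_{\mathcal C}\ \PP(|K_n-k^*|\ge c\,e_n)\ge\tfrac12,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

Since $\alpha<2$, the gain over PanIC is polynomial in both cases. The problems used for Theorem~\ref{thm:panicrate}(b,c), and for Theorem~\ref{thm:minimax}(b) in case (E), have Euclidean parameter spaces and continuous correspondences. They thus lie within the setting of Zhang and Nguyen (2024).

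\subsection{Regression Problems}\label{sec:regression}
Consider linear, logistic, Poisson or Gamma regression, the last two with the logarithmic link and the last with fixed shape. Let $\TT_k$ consist of the parameters whose intercept lies in a fixed compact interval and whose Lasso, Ridge or Elastic-net regularizer is at most $k$. Moment conditions for A1--A3 are discussed by Zhang and Nguyen (2024, Prop.~1).

\begin{corollary}\label{cor:glm}
Suppose that A1--A3 hold and that $r$ has a minimizer in the interior of $\TT$. The covariates may be collinear. Then $\kappa^*=0$, and D1 and D2 hold with $\gamma=2$. Hence, for every $\kappa>0$, PanIC is consistent with $P_{k,n}=\kappa k/\sqrt n$ and strongly consistent with $P_{k,n}=\kappa a_nk$. For the penalties of Theorem~\ref{thm:minimax}(a), $\tilde K_n-k^*=O(\sqrt{\log n/n})$ almost surely.
\end{corollary}

\section{A Worked Example}\label{sec:example}
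The two criteria already behave differently in a convex problem. Let $X$ be uniform on $\{-2,2\}$, and take
\[
\ell(x;\beta)=(\beta_1-1)^2+|x-\beta_2|,\qquad\TT_k=\{\beta\in\RR^2:\|\beta\|_2\le k\},\quad k\in[0,2].
\]
The second coordinate estimates a median that is not unique. With $m_n=(2n)^{-1}\sum_iX_i$, we have $R_n(\beta)=(\beta_1-1)^2+2-m_n\beta_2$ on $\TT$. Thus $\Sm$ is the chord $\{\beta_1=1\}$ and $k^*=1$. Also $\Delta(\beta)=|\beta_2|$, so $\kappa^*=\infty$. On $\TT$ we have $|\beta_2|\le\sqrt3+|\beta_1-1|/\sqrt3$, which gives D1 with $\gamma=2$ and $\mu=3/4$.

Take $P_{k,n}=\lambda_nk$ with deterministic $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, as Theorem~\ref{thm:threshold}(b) requires. Put $q_n=(1-m_n^2/\lambda_n^2)^{1/2}$. With probability tending to one, the first order conditions show that $R_n+\lambda_n\|\cdot\|_2$ has the unique minimizer $(1/q_n-\lambda_n/2)(q_n,m_n/\lambda_n)$. Therefore
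\[
\hat K_n-k^*=\frac{m_n^2}{2\lambda_n^2}\{1+o_\PP(1)\}-\frac{\lambda_n}2.
\]
As $nm_n^2$ converges in law to $\chi_1^2$, the error has exact order $\max\{(n\lambda_n^2)^{-1},\lambda_n\}$, which is at least $n^{-1/3}$.

For $\lambda_n=\kappa\sqrt{\log n/n}$, the shape used by Zhang and Nguyen (2024), the quantity $2\kappa^2(\log n)(\hat K_n-k^*)$ converges in law to $\chi^2_1$. With the same penalty, Theorem~\ref{thm:main} gives $\tilde K_n-k^*=O(\sqrt{\log n/n})$ almost surely.

\section{Conclusion}\label{sec:conclusion}
Over a continuum of models, no choice of penalty makes PanIC minimax optimal. Recentring the empirical risk does, and it also removes the need for B2. For PanIC with a linear penalty, the constant $\kappa^*$ governs both weak and strong consistency.

Some questions remain. Theorem~\ref{thm:threshold}(c) does not cover the critical case in which $\lambda_n/a_n$ tends to a finite $\kappa^*$, and our rate lower bounds do not cover $d=1$. The constant $102$ is not optimized and will be conservative at moderate sample sizes. Finally, (\ref{eq:recentred}) is a nested optimization problem that need not be convex, and we do not provide an efficient algorithm for it.

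\appendix
\section{Proofs}
Let $\hat\beta_n$ minimize $R_n$ on $\TT_{\hat K_n}$ and let $\tilde\beta_n$ minimize $Q_n$ on $\TT_{\tilde K_n}$, both chosen measurably. By Lemma~\ref{lem:select}(i), $g(\hat\beta_n)=\hat K_n$ and $g(\tilde\beta_n)=\tilde K_n$. Put $W_n=\max_\TT Z_n-\min_\TT Z_n$. The same lemma, with $\tau\in\Sm_*$, gives
\begin{equation}\label{eq:basic}
r(\hat\beta_n)-r^*+P_{\hat K_n,n}-P_{k^*,n}\le\min_{\Sm_*}Z_n-Z_n(\hat\beta_n)\le W_n.
\end{equation}
Since $g\ge k^*$ on $\Sm$, condition D2 implies
\begin{equation}\label{eq:lip}
k^*-g(\beta)\le L\dist(\beta,\Sm)\qquad(\beta\in\TT).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $E_n$ be the event that
\[
|Z_n(\beta)-Z_n(\tau)|\le\omega_n(\rho(\beta,\tau))\qquad\text{for all }\beta,\tau\in\TT.
\]
It contains the intersection of $\{\hat\sigma_n\ge\sigma/2\}$ with the event of Lemma~\ref{lem:modulus} for $s=n$. This gives the probability bound. Since $\hat\sigma_n\to\sigma$ almost surely and $\sum n^{-2}<\infty$, the events $E_n$ almost surely occur for all large $n$. We now work on $E_n$.

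(a) For $\beta\in\Sm$ and any $\tau$,
\[
R_n(\beta)-R_n(\tau)\le Z_n(\beta)-Z_n(\tau)\le\omega_n(\rho(\beta,\tau)).
\]
So $Q_n=0$ on $\Sm$, and $\min_{\TT_k}Q_n=0$ for every $k\ge k^*$. The penalty is non-decreasing and ties go to the smallest index. Hence $\tilde K_n\le k^*$.

(b) In the definition of $Q_n(\beta)$, take $\tau$ to be a point of $\Sm$ nearest to $\beta$. This yields $Q_n(\beta)\ge r(\beta)-r^*-2\omega_n(\dist(\beta,\Sm))$. Lemma~\ref{lem:select}(i) with $\tau\in\Sm_*$ gives $Q_n(\tilde\beta_n)\le P_{k^*,n}-P_{\tilde K_n,n}$. With $t=\dist(\tilde\beta_n,\Sm)$, we obtain
\begin{equation}\label{eq:key}
r(\tilde\beta_n)-r^*\le2\omega_n(t)+P_{k^*,n}-P_{\tilde K_n,n}.
\end{equation}
The right side is at most $2\omega_n(D)+P_{b,n}-P_{a,n}$. Because $\varphi_n(D)\le\varphi_1(D)+D\sqrt{\log n}$, we have $\omega_n(D)\to0$ almost surely. Thus $r(\tilde\beta_n)\to r^*$ in the stated mode of convergence. Lemma~\ref{lem:select}(ii) and part (a) give the claim.

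(c) By (\ref{eq:lip}), $k^*-\tilde K_n\le Lt$. Then D1 and (\ref{eq:key}) give $\mu t^\gamma\le2\omega_n(t)+L\lambda_nt$, so $t\le t_n$. If $H(\varepsilon)=d\log(3D/\varepsilon)$, Jensen's inequality gives, for $0<u\le D$,
\begin{equation}\label{eq:jensen}
\varphi_n(u)\le u\sqrt{d\log(3eD/u)+\log(2enD/u)}\le u\sqrt{2d\log(9nD/u)}.
\end{equation}
Suppose that $t_n>Dn^{-1/(\gamma-1)}$. Then $\log(9nD/t_n)\le\frac{\gamma}{\gamma-1}\log(9n)$. Dividing the inequality that defines $t_n$ by $\mu t_n$ proves (\ref{eq:explicit}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
For $\xi\in L^2(\PP_X)$, let $f_\xi(\beta)=\langle\xi,\bar\ell_\beta\rangle$. Under A1--A4, the following classical facts hold in the space $C(\TT)$ with the supremum norm.
\begin{itemize}
\item $\sqrt nZ_n$ converges in law to a centred Gaussian element $Z$ (Jain and Marcus, 1975).
\item The support of $Z$ is the closure of its Cameron--Martin space $\{f_\xi:\xi\in L^2(\PP_X)\}$ (Bogachev, 1998, Sec.~3.6).
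\item Almost surely, $(Z_n/a_n)$ is relatively compact and its set of limit points is $\{f_\xi:\|\xi\|_2\le1\}$. This compact law of the iterated logarithm holds for any centred random element of a separable Banach space that satisfies the central limit theorem and has a square integrable norm (Ledoux and Talagrand, 1991, Chs.~8 and 10).
\end{itemize}

\begin{proof}
By Lemma~\ref{lem:modulus}, $W_n=O_\PP(n^{-1/2})$, and $W_n\to0$ almost surely. Taking $s$ large and fixed in that lemma also shows that
\begin{equation}\label{eq:equi}
\rho(\beta_n,\tau_n)=o_\PP(1)\quad\Longrightarrow\quad Z_n(\beta_n)-Z_n(\tau_n)=o_\PP(n^{-1/2}).
\end{equation}
By (\ref{eq:basic}) and B1, $r(\hat\beta_n)\to r^*$ in probability. Hence $\dist(\hat\beta_n,\Sm)\to0$ and $(k^*-\hat K_n)_+\to0$ in probability. In the setting of (b) and (c), these three limits hold almost surely.

(a) By (\ref{eq:equi}), $Z_n(\hat\beta_n)\ge\min_\Sm Z_n-o_\PP(n^{-1/2})$. Fix $l>k^*$. On the event $\{\hat K_n\ge l\}$, inequality (\ref{eq:basic}) gives
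\[
P_{l,n}-P_{k^*,n}\le\min_{\Sm_*}Z_n-\min_{\Sm}Z_n+o_\PP(n^{-1/2}).
\]
The right side is $O_\PP(n^{-1/2})$, so B2 implies $\PP(\hat K_n\ge l)\to0$.

If $\kappa^*=0$, each $\bar\ell_\beta$ with $\beta\in\Sm$ is an almost everywhere limit of convex combinations of $\{\bar\ell_\tau:\tau\in\Sm_*\}$. Thus $Z_n(\beta)\ge\min_{\Sm_*}Z_n$ almost surely. By separability and continuity, $\min_\Sm Z_n=\min_{\Sm_*}Z_n$ almost surely. The right side above is then $o_\PP(n^{-1/2})$, and the weaker condition suffices.

For the remaining parts, fix $\beta\in\Sm$ and define the continuous functional $\Phi_\beta(f)=\min_{\Sm_*}f-f(\beta)$. We claim that
\begin{equation}\label{eq:dual}
\max_{\|\xi\|_2\le1}\Phi_\beta(f_\xi)=\Delta(\beta).
\end{equation}
Let $\mathcal A$ be the closed convex hull in the definition of $\Delta$, and let $\zeta_0$ be the projection of $\bar\ell_\beta$ onto it. For $\|\xi\|_2\le1$,
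\[
\Phi_\beta(f_\xi)=\inf_{\zeta\in\mathcal A}\langle\xi,\zeta-\bar\ell_\beta\rangle\le\|\zeta_0-\bar\ell_\beta\|_2=\Delta(\beta).
\]
If $\Delta(\beta)>0$, equality holds at $\xi=(\zeta_0-\bar\ell_\beta)/\Delta(\beta)$, because $\langle\xi,\zeta-\zeta_0\rangle\ge0$ for $\zeta\in\mathcal A$. Otherwise it holds at $\xi=0$. This proves (\ref{eq:dual}). For a linear penalty, Lemma~\ref{lem:select}(i) also gives
\begin{equation}\label{eq:linear}
Z_n(\hat\beta_n)-Z_n(\tau)\le\lambda_n\{g(\tau)-\hat K_n\}\qquad(\tau\in\Sm).
\end{equation}

(b) Sufficiency follows from (a). Suppose that $\hat K_n\to k^*$ in probability and that $\sqrt n\lambda_n\le M$ along a subsequence. Choose $\beta\in\Sm$ with $\Delta(\beta)>0$. By Lemma~\ref{lem:select}(ii), $\dist(\hat\beta_n,\Sm_*)\to0$ in probability. Along the subsequence, (\ref{eq:equi}) and (\ref{eq:linear}) give
\[
\Phi_\beta(\sqrt nZ_n)\le M(b-a)+o_\PP(1).
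\]
So $\Phi_\beta\le M(b-a)$ on the support of $Z$. But for the maximizer $\xi$ in (\ref{eq:dual}), the support contains $tf_\xi$ for every $t>0$, and $\Phi_\beta(tf_\xi)=t\Delta(\beta)$ is unbounded. This is a contradiction.

(c) Fix an outcome for which the compact law of the iterated logarithm and the almost sure limits above hold.

Assume either of the sufficient conditions, and suppose that $\hat K_n\to l>k^*$ along a subsequence. Pass to a further subsequence along which
\[
\hat\beta_n\to\beta\in\Sm,\qquad Z_n/a_n\to f_\xi\ \text{ with }\|\xi\|_2\le1,\qquad\lambda_n/a_n\to\kappa\in[0,\infty].
\]
By lower semicontinuity, $g(\beta)\le l$. Apply (\ref{eq:linear}) to each $\tau\in\Sm_*$, divide by $a_n$ and take limits. This gives
\[
\kappa(l-k^*)\le\Phi_\beta(f_\xi)\le\Delta(\beta).
\]
Hence $\kappa$ is finite, and so $\kappa^*<\kappa$ by assumption. But $\Delta(\beta)\le\kappa^*\{g(\beta)-k^*\}\le\kappa^*(l-k^*)$, a contradiction.

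Now let $\kappa=\limsup\lambda_n/a_n<\kappa^*$. Choose $\beta\in\Sm\setminus\Sm_*$ with $\Delta(\beta)>\kappa\{g(\beta)-k^*\}$, and let $\xi$ attain (\ref{eq:dual}). Take a subsequence along which $Z_n/a_n\to f_\xi$. If $\hat K_n\to k^*$, then $\dist(\hat\beta_n,\Sm_*)\to0$. Inequality (\ref{eq:linear}) with $\tau=\beta$ then gives $\Delta(\beta)=\Phi_\beta(f_\xi)\le\kappa\{g(\beta)-k^*\}$, which is false. Since $\liminf\hat K_n\ge k^*$, it follows that $\limsup\hat K_n>k^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:panicrate}}
\begin{proof}
(a) Throughout $\mathcal C$ we have
\begin{equation}\label{eq:sigma}
\hat\sigma_n\ge1\ge\sigma/2,\qquad\PP(\hat\sigma_n>M)\le4/M^2.
\end{equation}
Lemma~\ref{lem:modulus} therefore gives $W_n=O_\PP(n^{-1/2})$ uniformly over $\mathcal C$. Let $\lambda_n=n^{-(\gamma-1)/(2\gamma)}$. By (\ref{eq:basic}), $\hat K_n-k^*\le W_n/\lambda_n$. If $u=k^*-\hat K_n>0$, then (\ref{eq:basic}), (\ref{eq:lip}) and D1 give $\mu u^\gamma\le W_n+\lambda_nu$. Thus
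\[
u\le\max\{(2W_n/\mu)^{1/\gamma},(2\lambda_n/\mu)^{1/(\gamma-1)}\}.
\]
Each of these bounds is uniformly $O_\PP(n^{-1/(2\gamma)})$.

For (b) and (c), we construct a problem in which $V_n(k)=\min_{\TT_k}R_n$ is often constant on an interval around $k^*$.

\emph{Construction.} Write $\beta=(u,v)$, and let $\TT_k=[-1,k]\times[-1,1]$ for $k\in[-1,1]$, so that $g(\beta)=u$. Take positive, strictly decreasing sequences $(\delta_j)$ and $(v_j)$ with $\delta_1^{\gamma-1}\le1/4$ and $v_1\le1$. Either both are infinite and tend to zero, or both have one term, in which case we put $v_2=0$. Let $p_j^\pm=(\pm\delta_j,v_j)$ and
\begin{equation}\label{eq:risk}
r(\beta)=\min\Big\{\|\beta\|,\ \inf_j\|\beta-p_j^+\|,\ \inf_j\big(\delta_j^\gamma+\|\beta-p_j^-\|\big)\Big\}.
\end{equation}
Let $X$ be uniform on $\{-1,1\}$ and $\ell(x;\beta)=r(\beta)-xv$. Then the risk is $r$, and A1--A4 hold with $\GG=2$ in both cases (E) and (N). The set $\Sm$ consists of the origin and the points $p_j^+$, so $k^*=0$.

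To check D1, note that all distances are at most $3$. For $p\in\Sm$, we have $\dist(\beta,\Sm)^\gamma\le3^{\gamma-1}\|\beta-p\|$. With $s=\|\beta-p_j^-\|$, we have
\[
\dist(\beta,\Sm)^\gamma\le(s+2\delta_j)^\gamma\le3^\gamma\max\{s,\delta_j\}^\gamma\le9^\gamma(s+\delta_j^\gamma).
\]
Every term in (\ref{eq:risk}) is thus at least $9^{-\gamma}\dist(\beta,\Sm)^\gamma$, and the problem lies in $\mathcal C$.

\emph{A flat interval.} Let $m=n^{-1}\sum_iX_i$, so that $R_n(\beta)=r(\beta)-mv$. Fix $j$ and suppose that
\begin{equation}\label{eq:event}
\frac{\delta_j^\gamma}{v_j-v_{j+1}}\le m\le\frac12.
\end{equation}
Put $M=\min_{i\le j}(\delta_i^\gamma-mv_i)$. Since $p_i^-\in\TT_{-\delta_j}$ for $i\le j$, we have $V_n(-\delta_j)\le M$.

Now let $\beta\in\TT_{\delta_j/2}$. For any point $p$ with second coordinate $v_p$,
\[
\|\beta-p\|-mv\ge\tfrac12\|\beta-p\|-mv_p.
\]
We use this to bound each term of (\ref{eq:risk}) after subtracting $mv$.
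\begin{itemize}
\item The term for $p_i^-$ with $i\le j$ is at least $\delta_i^\gamma-mv_i\ge M$.
\item For $p_i^+$ with $i\le j$, we have $\|\beta-p_i^+\|\ge\delta_i/2$. The term is at least $\delta_i/4-mv_i\ge\delta_i^\gamma-mv_i\ge M$.
\item Every other term is at least $-mv_{j+1}$. By (\ref{eq:event}), this is at least $\delta_j^\gamma-mv_j\ge M$.
\end{itemize}
So $V_n(\delta_j/2)\ge M$. As $V_n$ is non-increasing, it is constant on $[-\delta_j,\delta_j/2]$. For any penalty, the index $-\delta_j$ then does at least as well as every other index in this interval. Hence $\hat K_n\notin(-\delta_j,\delta_j/2]$, and $|\hat K_n-k^*|\ge\delta_j/2$.

By the central limit theorem, $\PP(\tfrac12n^{-1/2}\le m\le\tfrac12)\to\PP(N(0,1)\ge\tfrac12)>\tfrac14$. It remains to make the left side of (\ref{eq:event}) at most $\tfrac12n^{-1/2}$.

(b) Use sequences with one term, $v_1=1$ and $\delta_1^\gamma=\tfrac12n^{-1/2}$. This is admissible for large $n$, and $\delta_1/2\ge n^{-1/(2\gamma)}/4$.

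(c) Use $v_j=1/j$ and $\delta_j=4^{-1/(\gamma-1)}2^{1-j}$. Let $j_n$ be the least $j$ with $j(j+1)\delta_j^\gamma\le\tfrac12n^{-1/2}$. Then $j_n=O(\log n)$. For large $n$ we have $j_n\ge2$, and minimality gives $j_n^2(2\delta_{j_n})^\gamma>\tfrac12n^{-1/2}$. Thus $\delta_{j_n}/2\ge c\,n^{-1/(2\gamma)}(\log n)^{-2/\gamma}$ for some $c>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
(a) By (\ref{eq:sigma}) and Theorem~\ref{thm:main}, the event $E_n\cap\{\hat\sigma_n\le M\}$ has probability at least $1-n^{-2}-4/M^2$ throughout $\mathcal C$. It suffices to show that $t_n=O(e_n)$ on this event, uniformly over $\mathcal C$. In case (E), this is (\ref{eq:explicit}). In case (N), inequality (\ref{eq:jensen}) gives
\[
\varphi_n(t)\le t\sqrt{4\log(27n/t)}+\frac{t^{1-\alpha/2}}{1-\alpha/2}.
\]
If $\mu t_n^\gamma/2\le204Mn^{-1/2}t_n^{1-\alpha/2}/(1-\alpha/2)$, then $t_n=O(e_n)$. Otherwise the other terms in the definition of $t_n$ sum to at least $\mu t_n^\gamma/2$. Then (\ref{eq:explicit}) holds with $d=2$ and with $\mu/2$ in place of $\mu$, which gives $t_n=o(e_n)$.

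(b) We use the standard method of testing one law against a mixture (see Tsybakov, 2009, Ch.~2).

\emph{Construction.} Let $\delta>0$ be such that $\theta=\delta^{\gamma-1}$ satisfies $\theta^2\le1/2$. Let $B$ be a compact metric space of diameter at most $2$ containing points $z_1,\dots,z_N$ at mutual distances at least $\delta$. For $k\in[-1,1]$, let $\TT_k=[-1,k]\times B$, with the $\ell_2$ product metric. Put $p_j^+=(0,z_j)$ and $p_j^-=(-\delta,z_j)$. These $2N$ points are at mutual distances at least $\delta$. Call their set $F$. For $x\in\{-1,1\}^N$, define
\[
\ell(x;\beta)=\dist(\beta,F)+\sum_{j=1}^Nx_j\psi_j(\beta),\qquad\psi_j(\beta)=\big(\delta/2-\rho(\beta,p_j^-)\big)_+.
\]
The sets $\{\psi_j>0\}$ are disjoint. If $\psi_i(\beta)>0$ and $\psi_j(\tau)>0$ with $i\ne j$, the triangle inequality gives $\psi_i(\beta)+\psi_j(\tau)\le\rho(\beta,\tau)$. So the sum is $1$-Lipschitz, and A3 holds with $\GG=2$.

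Under $\Pi_0$, let the coordinates of $X$ be independent with mean $\theta$. Let $\Pi_j$ differ from $\Pi_0$ only in that coordinate $j$ has mean zero. Under $\Pi_0$, we have $\Sm=\{p_1^+,\dots,p_N^+\}$ and $k^*=0$. Under $\Pi_j$, the set $\Sm$ also contains $p_j^-$, and $k^*=-\delta$.

We check D1 under each law. Let $s=\dist(\beta,F)$. If a nearest point of $F$ lies in $\Sm$, then $\dist(\beta,\Sm)^\gamma\le3^{\gamma-1}s\le3^{\gamma-1}r(\beta)$. Otherwise a nearest point is some $p_i^-$ whose coordinate has mean $\theta$. In that case
\[
r(\beta)\ge s+\theta(\delta/2-s)_+\ge\max\{s,\delta^\gamma/2\},
\]
and so $\dist(\beta,\Sm)^\gamma\le(s+\delta)^\gamma\le2^\gamma\max\{3^{\gamma-1}s,\delta^\gamma\}\le6^\gamma r(\beta)$.

\emph{Testing bound.} The likelihood ratios $\Lambda_j=d\Pi_j^n/d\Pi_0^n$ depend on different coordinates, so they are independent under $\Pi_0^n$. Each has mean one and second moment $(1-\theta^2)^{-n}\le e^{2n\theta^2}$. Hence
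\[
\EE_0\Big(\frac1N\sum_j\Lambda_j-1\Big)^2\le\frac{e^{2n\theta^2}}N.
\]
Suppose that the right side tends to zero. Then so does the total variation distance between $\Pi_0^n$ and $N^{-1}\sum_j\Pi_j^n$. Uniformly over estimators,
\[
\Pi_0^n(K_n\le-\delta/2)+\frac1N\sum_j\Pi_j^n(K_n>-\delta/2)\ge1-o(1).
\]
So under one of the $N+1$ laws, $|K_n-k^*|\ge\delta/2$ with probability at least $1/2-o(1)$.

\emph{Case (E).} Let $B$ be the unit ball of $\RR^{d-1}$, so that A4 holds. A volume comparison allows $N\ge\delta^{-(d-1)}$. Choose
\[
\theta^2=\frac{(d-1)\log n}{8(\gamma-1)n}.
\]
Then $e^{2n\theta^2}=n^{(d-1)/(4\gamma-4)}$ and $N\ge n^{(d-1)/(2\gamma-2)-o(1)}$, so their ratio tends to zero. Moreover $\delta\ge\{16(\gamma-1)\}^{-1/(2\gamma-2)}e_n$.

\emph{Case (N).} Let $\delta=(16n)^{-1/(2\gamma-2+\alpha)}$, which is at least $16^{-1/(2\gamma-2)}e_n$. Let $B$ consist of $N=\lfloor\exp\{(2\delta)^{-\alpha}\}\rfloor$ points at mutual distance $\delta$.

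To check A4, consider a subset of $\TT$ whose points are more than $\varepsilon$ apart. If $\varepsilon\le2\delta$, it has at most $N(1+2/\varepsilon)\le(9/\varepsilon)\exp(\varepsilon^{-\alpha})$ points. If $2\delta<\varepsilon\le3$, its first coordinates are more than $\varepsilon/2$ apart, so it has at most $1+4/\varepsilon\le9/\varepsilon$ points.

Finally, $2n\theta^2=\delta^{-\alpha}/8\le(2\delta)^{-\alpha}/2$, so $e^{2n\theta^2}/N\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moment}}
\begin{proof}
Let $F(x)=\max_\beta|\ell(x;\beta)|$. Consider the function $w(\cdot,h_n)$ together with the functions $\ell(\cdot;\beta)$ for $\beta$ in the $h_n$-net. There are at most $n+1$ of them, each bounded in absolute value by $2F$. Let $\eta_n$ be the largest absolute difference between the sample mean and the expectation of one of these functions.

Split each function according to whether $F\le n^{1/4}$. By Hoeffding's inequality, the probability that some truncated part deviates by more than $n^{-1/8}$ is at most $2(n+1)\exp(-n^{1/4}/8)$, which is summable. The remaining parts contribute at most
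\[
2n^{(1-p)/4}\Big\{\frac1n\sum_iF(X_i)^p+\EE F(X)^p\Big\}.
\]
Hence $\eta_n=o(1/\log n)$ almost surely.

By dominated convergence, $r$ is continuous and $\EE\,w(X,h_n)\to0$. It follows that $\lambda_n\to0$ almost surely. Approximating each $\beta$ by a point of the net gives, almost surely for large $n$,
\[
\max_\TT|Z_n|\le2\eta_n+\frac2n\sum_iw(X_i,h_n)\le2\lambda_n^2.
\]
Now (\ref{eq:basic}) yields $\hat K_n\le k^*+4\lambda_n$ and $r(\hat\beta_n)\to r^*$. Lemma~\ref{lem:select}(ii) completes the first part.

For $p=1$, take $\ell(x;\beta)=-x\beta$ and $\TT_k=[0,k]$ for $k\in[0,1]$. Then $k^*=0$ if $\EE X=0$, and $k^*=1$ if $\EE X>0$. Suppose that $K_n$ is consistent for every integrable law on $\mathbb Z$. Let $\mathcal F_N$ be the set of laws on $\mathbb Z$ under which $\PP(K_n\ge1/2)\le1/2$ for all $n\ge N$. Each $\mathcal F_N$ is closed in total variation.

The mean-zero laws $q$ form a complete metric space under the norm $\sum_x(1+|x|)|q(x)|$, and the sets $\mathcal F_N$ cover this space. By Baire's theorem, some $\mathcal F_N$ contains a ball of this space, with centre $q_0$ say. Write $[x]$ for the unit mass at $x$. For a small fixed $\epsilon>0$, the ball contains all the mean-zero laws
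\[
q_j=(1-\epsilon)q_0+\epsilon\,\frac{j[1]+[-j]}{j+1},\qquad j\ge1,
\]
since $\|q_j-q_0\|\le\epsilon(\|q_0\|+3)$. Their total variation limit $(1-\epsilon)q_0+\epsilon[1]$ therefore lies in $\mathcal F_N$. It has positive mean, which contradicts consistency.
\end{proof}

\subsection{Proof of Corollary \ref{cor:glm}}
\begin{proof}
Include the intercept in $\beta$, and let $\bar x=(1,x^\top)^\top$. Each of the four losses has a continuous, strictly positive second derivative in the linear predictor $\beta^\top\bar x$. Let $\nu(x,y)>0$ be the smaller of $\|\bar x\|^{-2}$ and the minimum of this derivative over $\beta\in\TT$. Put $J=\EE\{\nu(X,Y)\bar X\bar X^\top\}$. The kernel of $J$ consists of those $z$ with $z^\top\bar X=0$ almost surely.

Let $\beta^\circ\in\Sm$ be the centre of a closed ball of radius $\epsilon$ contained in the convex set $\TT$. For $\beta\in\TT$,
\[
r(\beta)-r^*\ge r(\beta)+r(\beta^\circ)-2r\Big(\frac{\beta+\beta^\circ}2\Big)\ge\frac14(\beta-\beta^\circ)^\top J(\beta-\beta^\circ).
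\]
Hence $\Sm=\TT\cap(\beta^\circ+\ker J)$. Any two points of $\Sm$ have almost surely the same loss, so $\kappa^*=0$.

For $\beta\notin\Sm$, write $\beta-\beta^\circ=z+e$ with $z\in\ker J$ and $0\ne e\perp\ker J$. Let $s=\epsilon/(\epsilon+\|e\|)$. Then
\[
\beta^\circ+sz=s\beta+(1-s)\big(\beta^\circ-\epsilon e/\|e\|\big)\in\Sm.
\]
So $\dist(\beta,\Sm)\le\|e\|+(1-s)\|z\|\le(1+D/\epsilon)\|e\|$. As $J$ is positive definite on $(\ker J)^\perp$, condition D1 holds with $\gamma=2$. The function $g$ is the maximum of $a$ and the regularizer, so D2 holds. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:threshold}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}
\begin{proof}
(i) The map $k\mapsto\min_{\TT_k}F$ is non-increasing. It is right-continuous, because limit points of minimizers over $\TT_l$, as $l\downarrow k$, lie in $\TT_k$. It is therefore lower semicontinuous, and $K$ exists. If $g(\beta)<K$, the index $g(\beta)$ would do at least as well as $K$, contradicting minimality. The stated inequality follows by comparing $K$ with the index $g(\tau)$.

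(ii) Every limit point $\beta$ of $(\beta_n)$ lies in $\Sm$. Along the corresponding subsequence, $k^*\le g(\beta)\le\liminf g(\beta_n)$. Compactness gives the deterministic claims. The versions in probability follow by passing to almost surely convergent subsequences.
\end{proof}

\subsection{Proof of Lemma \ref{lem:modulus}}
We combine the method of mixtures of de la Pe\~na et al.\ (2004) with standard chaining.
\begin{proof}
\emph{One pair.} Fix $\beta\ne\tau$. Let $Y_i=\{\ell(X_i;\beta)-\ell(X_i;\tau)\}/\rho(\beta,\tau)$ and $A=\sum_i(Y_i-\EE Y_i)$. For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. This follows from $\log(1+y)\ge y-y^2/2$ when $y\ge0$, and from $e^y\le1+y+y^2/2$ when $y<0$. Since $|Y_i|\le\GG(X_i)$, for every real $q$,
\[
\EE\exp\{qY_i-q^2\GG(X_i)^2/2\}\le\exp\{q\EE Y_i+q^2\sigma^2/2\}.
\]
By independence, $\EE\exp\{qA-q^2n(\hat\sigma_n^2+\sigma^2)/2\}\le1$.

Integrate over $q$ with respect to the $N(0,1/(n\sigma^2))$ law. With $U=n(\hat\sigma_n^2+2\sigma^2)$, this gives $\EE[(n\sigma^2/U)^{1/2}e^{A^2/(2U)}]\le1$. By the Cauchy--Schwarz and Jensen inequalities,
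\[
\EE\,e^{A^2/(4U)}\le\Big\{\EE\sqrt{U/(n\sigma^2)}\Big\}^{1/2}\le3^{1/4}<2.
\]
Let $\bar\sigma=\max\{\hat\sigma_n,\sigma/2\}$, so that $U\le9n\bar\sigma^2$. Markov's inequality gives, for $x>0$,
\begin{equation}\label{eq:pair}
\PP\Big(|Z_n(\beta)-Z_n(\tau)|>6\bar\sigma\rho(\beta,\tau)\sqrt{x/n}\Big)\le2e^{-x}.
\end{equation}

\emph{Chaining.} Let $\varepsilon_j=D2^{-j}$ and $h(u)=H(u)+\log(2sD/u)$. Choose sets $\mathcal N_0\subset\mathcal N_1\subset\cdots$, where $\mathcal N_j$ is maximal among subsets of $\TT$ whose points are more than $\varepsilon_j$ apart. Each $\beta$ then lies within $\varepsilon_j$ of some point $\pi_j\beta\in\mathcal N_j$.

Apply (\ref{eq:pair}) with $x=2h(\varepsilon_j)$ to each of the at most $e^{2H(\varepsilon_j)}/2$ pairs in $\mathcal N_j$. The total failure probability is at most $\sum_{j\ge0}s^{-2}4^{-j-1}\le s^{-2}$. Outside the failure event,
\[
|Z_n(\beta)-Z_n(\tau)|\le6\sqrt{2/n}\,\bar\sigma\,\rho(\beta,\tau)\sqrt{h(\varepsilon_j)}\qquad(j\ge0,\ \beta,\tau\in\mathcal N_j).
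\]

For arbitrary $\beta\ne\tau$, let $t=\rho(\beta,\tau)$ and choose $j\ge0$ with $\varepsilon_j\le t<2\varepsilon_j$. Then $\rho(\pi_j\beta,\pi_j\tau)\le4\varepsilon_j$. For $i>j$, the points $\pi_{i-1}\beta$ and $\pi_i\beta$ both lie in $\mathcal N_i$ and are at most $3\varepsilon_i$ apart, and likewise for $\tau$. Since $Z_n$ is continuous, telescoping gives
\[
|Z_n(\beta)-Z_n(\tau)|\le36\sqrt{2/n}\,\bar\sigma\sum_{i\ge j}\varepsilon_i\sqrt{h(\varepsilon_i)}.
\]
As $h$ is non-increasing, $\varepsilon_i\sqrt{h(\varepsilon_i)}\le2\int_{\varepsilon_{i+1}}^{\varepsilon_i}\sqrt h$. The sum is therefore at most $2\varphi_s(t)$, and $72\sqrt2<102$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Akaike, H. (1974). A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control} 19.
\item Banholzer, D., Fliege, J. and Werner, R. (2022). On rates of convergence for sample average approximations in the almost sure sense and in mean. \emph{Math. Program.} 191.
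\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35.
\item Chen, P., Shi, X., Jiang, R. and Wang, J. (2024). Penalty-based methods for simple bilevel optimization under H\"olderian error bounds. arXiv:2402.02155.
\item Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75.
\item de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22.
\item Ekeland, I. (1974). On the variational principle. \emph{J. Math. Anal. Appl.} 47.
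\item Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39.
\item Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. B} 41.
\item Hansen, P. R., Lunde, A. and Nason, J. M. (2011). The model confidence set. \emph{Econometrica} 79.
\item Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} 19.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\item Miyazaki, R. (2026). Inference for Fr\'echet mean sets. arXiv:2610.18646.
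\item Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649.
\item Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.
\item Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} 6.
\item Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. \emph{J. Econometrics} 71.
\item Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57.
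\item Westerhout, J., Nguyen, T., Guo, X. and Nguyen, H. D. (2024). On the asymptotic distribution of the minimum empirical risk. \emph{Proc. 41st International Conference on Machine Learning}.
\item Zhang, Q. and Nguyen, H. D. (2024). Consistent information criteria for regularized regression and loss-based learning problems. arXiv:2404.17181.
\end{list}

\end{document}
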